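# Optimal Re-sampling for Particle Dual Ascent: The trade-off between stages and particles in mean field neural network optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often particles must be re-sampled when an entropy-regularized two-layer network is trained through its dual. With $n$ examples and condition number $\kappa$, the guarantee for Particle-SDCA (Oko et al., 2022) uses order $\kappa\log(\kappa/\epsilon_P)$ re-sampling stages to reach duality gap $\epsilon_P$. We give a method whose number of stages does not depend on $\epsilon_P$ and whose total number of particles is optimal at high accuracy. For $n\ge\kappa$, bounded Gibbs potentials and a sufficiently large budget of $N$ particles, the optimal number of stages is

$$
\min\left\{\Big(\frac{\kappa}{\log N}\Big)^{1/2},\ \max\Big\{\Big(\frac{n}{\log N}\Big)^{1/4},\Big(\frac{\kappa}{\log N}\Big)^{1/3}\Big\}\right\}.
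$$

The upper and lower bounds agree up to constants, except for one logarithm on the cube-root term. This gives a quantitative answer to the trade-off conjecture of Oko et al.

## 1 Introduction

In the mean field regime, a two-layer network is described by the distribution of its neurons, and training becomes a convex problem over distributions (Nitanda & Suzuki, 2017; Mei et al., 2018; Chizat & Bach, 2018). With entropic regularization of strength $\lambda_2$, the solution is a Gibbs distribution. Particle Dual Averaging (PDA; Nitanda et al., 2021) therefore alternates between updating a Gibbs potential and running a sampler on it. The sampler is the expensive part. Particles within one sampling stage can be drawn in parallel, but successive stages must wait for each other.

Oko, Suzuki, Nitanda and Wu (2022) introduced Particle-SDCA (P-SDCA), which re-weights one set of particles through $\tilde n$ dual coordinate updates before re-sampling. Their Theorem 1 proves linear convergence. Its particle bound grows doubly exponentially in $\tilde n/(n\lambda_2)$. Keeping this ratio bounded leads to order $\lambda_2^{-1}\log(1/(\lambda_2\epsilon_P))$ stages, so for $\lambda_2=\Theta(1/n)$ nearly every update needs fresh particles. Their Remark 1 conjectures that this trade-off cannot be avoided without further assumptions.

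**Our contribution.** We show that an exponential trade-off does exist, but that it sets in at far fewer stages (see Table 1).

- We give an algorithm whose number of stages is independent of the accuracy. For $\lambda_2=n^{-\alpha}$ it is, up to a logarithm, $n^{\alpha/2}$ if $\alpha\le 1/2$, then $n^{1/4}$ if $1/2\le\alpha\le3/4$, and $n^{\alpha/3}$ if $3/4\le\alpha\le1$.
- It draws $O(1/\epsilon_P)$ particles in total when $\epsilon_P\lesssim\lambda_2^2$, with a constant independent of $n$, $\lambda_2$ and the parameter dimension. It needs neither smoothness of the conjugate loss nor a lower bound on $n\lambda_2$, both of which the earlier theorem assumes.
- We prove matching lower bounds for all three regimes and for the particle count.

| Method | Re-sampling stages | Total particles |
|---|---|---|
| PDA | $\epsilon_P^{-1}$ | $\tilde O(\epsilon_P^{-3})$ |
| P-SDCA with $\tilde n\asymp n\lambda_2$ | $\lambda_2^{-1}\log\frac1{\lambda_2\epsilon_P}$ | $\tilde O(\lambda_2^{-4}\epsilon_P^{-1})$ |
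| Theorem 1, Option (A) | $\lambda_2^{-1/2}$ | $\epsilon_P^{-1}\log^3(2+\epsilon_P/\lambda_2^2)$ |
| Theorem 1, Option (B) | $n^{1/4}+\lambda_2^{-1/3}\log\frac1{\lambda_2}$ | $\epsilon_P^{-1}\log^3(2+\epsilon_P/\lambda_2^2)$ |
| Lower bound (Theorem 2) | $\min\{\lambda_2^{-1/2},\max\{n^{1/4},\lambda_2^{-1/3}\}\}$ | $\epsilon_P^{-1}$ |

Table 1: Orders for a fixed loss, bounded potentials, $1/n\lesssim\lambda_2\le1/2$ and $\epsilon_P\le\lambda_2$. The PDA row is derived from Table 1 of Oko et al. and suppresses $\lambda_2$. The stage lower bound omits powers of $\log N$.

## 2 Preliminaries

Let $h_i(\theta)$ be the output on the $i$-th example of a neuron with parameter $\theta\in\mathbb R^{\tilde d}$, and let $h=(h_1,\dots,h_n)$. For $\lambda_1,\lambda_2>0$, the objective over densities $p$ is

$$
P(p)=\frac1n\sum_{i=1}^n\ell_i(\mathbb E_p h_i)+\lambda_1\mathbb E_p\|\theta\|^2+\lambda_2\mathbb E_p\log p .
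$$

**Assumption 1.** (A1) Each $\ell_i$ is convex and $(1/\gamma)$-smooth. (A2) Each $h_i$ is measurable and $|h_i|\le1$.

For $g\in\mathbb R^n$ put $q[g](\theta)=\exp\{-\lambda_2^{-1}(\frac1n\langle g,h(\theta)\rangle+\lambda_1\|\theta\|^2)\}$, and let $p[g]$ be its normalization. The dual objective is

$$
D(g)=-\frac1n\sum_{i=1}^n\ell_i^*(g_i)-\lambda_2\log\int q[g]\,\mathrm d\theta ,
$$

and $\inf P=\sup D$ (Oko et al., 2022, Proposition 1). We write

$$
\mathrm{Gap}(g)=P(p[g])-D(g),\qquad \kappa=\frac1{\gamma\lambda_2},\qquad I=\prod_{i}[\ell_i'(-1),\ell_i'(1)],\qquad B_2=\max_{g\in I}\|g\|_\infty .
$$

Unmarked norms are Euclidean. The letters $c,C,C_0$ and all $O(\cdot)$ constants in the theorems and proofs are absolute.

**Definition 1.** A target $p[g]$ is *$\omega$-admissible* if $\mathrm{dist}(g,I)\le\omega\sqrt n/\gamma$, where $\omega\in[0,\infty]$. In a *stage*, an algorithm submits a list of targets and receives one independent draw from each. An *$(R,N,\omega)$-algorithm* knows everything except $h$, and outputs a dual vector. It uses at most $R$ stages and $N$ draws, all from $\omega$-admissible targets. It may also evaluate $h$ and its derivatives at up to $N$ adaptively chosen points.

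An admissible target satisfies $\frac1n\|g\|_1\le B_2+\omega/\gamma$, so $\omega$ limits how hard the sampling problems can be. P-SDCA uses one $0$-admissible target per stage. Table 1 takes $\omega=1$.

## 3 Proposed Method

### 3.1 Dual problem and algorithm description

We use the variables $v=-g/(\lambda_2\sqrt n)$ and $a(\theta)=h(\theta)/\sqrt n$, so that $\|a\|\le1$. Write $p_v=p[g]$. The image $\mathcal V$ of $I$ is a box of diameter at most $2\kappa$, and admissibility means $\mathrm{dist}(v,\mathcal V)\le\omega\kappa$. Define

$$
\Lambda(v)=\log\int e^{\langle v,a(\theta)\rangle-\lambda_1\|\theta\|^2/\lambda_2}\,\mathrm d\theta,\qquad
\psi(v)=\frac1{n\lambda_2}\sum_i\ell_i^*(g_i)\quad(v\in\mathcal V),
$$

with $\psi=\infty$ outside $\mathcal V$. Then $\Lambda+\psi=-D/\lambda_2$ on $\mathcal V$. By (A1), $\psi$ is separable, finite on $\mathcal V$ and $(1/\kappa)$-strongly convex.

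**Lemma 1.** *Under Assumption 1:*

*(a) $\nabla\Lambda(v)=\mathbb E_{p_v}a$, $\ 0\preceq\nabla^2\Lambda\preceq \mathrm{Id}$, and $\partial_i^2\Lambda\le1/n$.*

*(b) If $v\in\mathcal V$ and $\zeta\in\partial\psi(v)$, then $\mathrm{Gap}(g)\le\frac1{2\gamma}\|\nabla\Lambda(v)+\zeta\|^2$.*

*(c) For $\xi\sim N(0,\mathrm{Id})$, the function $\Lambda_\sigma(v)=\mathbb E\Lambda(v+\sigma\xi)$ satisfies $\Lambda\le\Lambda_\sigma\le\Lambda+\sigma^2/2$.*

The proof is in Appendix A. Fix a parameter $b\ge1$, which trades particles for stages. Algorithm 1 halves an expected error $\Delta$. It relies on a pool of particles, drawn at an anchor $y$, that supplies gradient estimates anywhere within distance $r$ of $y$. We call one pass through its loop a *run*.

---

**Algorithm 1** Halving the error

**Require:** $x\in\mathcal V$, a closed $(1/\kappa')$-strongly convex $\phi$ with domain $\mathcal V$, and $\Delta>0$. The radius $r$ is given in Section 3.2.

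1. Set $T=\lceil(\kappa'\Delta/r^2)^{1/3}\rceil$, $\ m=\lceil16e^b\kappa'/(T\Delta)\rceil$, $\ \eta=\kappa'/(T^2m)$, $\ S=48Tm$, and $x_1=z_1=x$.
2. For $j=1,2,\dots$, until $S$ steps have been taken in total:
   - Set $w_0=y_j=(1-1/T)x_j+z_j/T$ and draw a pool at $y_j$.
   - Take steps $w_t=\mathrm{prox}_{\eta\phi}(w_{t-1}-\eta G_t)$, where $G_t$ is the gradient estimate at $w_{t-1}$. Stop when $t=m$, or $\|w_t-y_j\|>r$, or the total reaches $S$. Let $m_j$ be the last $t$.
   - Set $x_{j+1}=x_j+\frac1m\sum_{t=1}^{m_j}(w_t-x_j)$ and $z_{j+1}=\mathrm{Proj}_{\mathcal V}\big(z_j+\frac T2(w_{m_j}-y_j)\big)$.
3. Return $\bar x=\frac1S\sum_jm_jx_j$.

---

The momentum step has half its usual length. The resulting slack pays for the runs that leave the ball early.

### 3.2 Particle update method

There are two ways to estimate the gradient at a point $w$ with $\|w-y\|\le r$.

**Option (A): rejection.** Set $r=b$. The pool consists of $\lceil e^{2b}m\rceil$ draws from $p_y$, and is refilled by another stage if it runs out. Inspect unused particles in order, accepting $\theta$ with probability $e^{\langle w-y,a(\theta)\rangle-b}$. Return $G=a(\theta)$ for the first one accepted.

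**Option (B): perturbed targets.** Set $\sigma^2=\min\{\Delta/2,\ \omega^2\kappa^2/(4n)\}$ and $r=\sigma\sqrt b$. The pool consists of $m$ independent pairs with $\xi\sim N(0,\mathrm{Id})$ and $\theta\sim p_{y+\sigma\xi}$. From the next unused pair, return

$$
G=\exp\Big(\frac{\langle\xi,w-y\rangle}{\sigma}-\frac{\|w-y\|^2}{2\sigma^2}\Big)\,a(\theta).
$$

We use Option (B) only when $\omega\ge1$, $\kappa\ge C_0b$ and $n\le\omega^2\kappa^2/b$, with $C_0$ sufficiently large. If either of the last two conditions fails, Option (A) is as good up to constants. Put

$$
K=\big\lceil(\kappa/b)^{1/2}\big\rceil\ \text{ in (A)},\qquad K=\big\lceil\max\{(n/(\omega^2b))^{1/4},(\kappa/b)^{1/3}\}\big\rceil\ \text{ in (B)} .
$$

In both cases $K\le1+\sqrt\kappa$. The remaining parameters are

$$
\varepsilon=\min\{\gamma\epsilon_P,1/K\},\qquad J=\lceil\log_2(2+\kappa\sqrt\varepsilon)\rceil,\qquad\rho=\frac{\sqrt\varepsilon}{200J},
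$$

$$
\Delta_k=2^{-k}\kappa/K,\qquad\kappa_k=\min\{\kappa,\Delta_k/\rho^2\},\qquad d_k=\sqrt{\kappa_k\Delta_k},\qquad k_*=\min\{k\ge0:d_k\le b/20\}.
$$

Note that $\kappa_0=\kappa$. Algorithm 2 first localizes the solution. It then samples once more and runs the inner loop of P-SDCA without re-sampling.

---

**Algorithm 2** Localization followed by one round of SDCA

1. From any $w_0\in\mathcal V$, take $20K$ steps $w_t=\mathrm{prox}_{\eta_t\psi}(w_{t-1}-\eta_ta(\theta_t))$, with $\eta_t=2\kappa/t$ and $\theta_t\sim p_{w_{t-1}}$. Let $v_0$ be the average of $w_1,\dots,w_{20K}$ with weights proportional to $t+1$. Set $\psi_0=\psi$.
2. For $k=0,\dots,k_*-1$, set $\psi_{k+1}=\psi_k+\frac12(\kappa_{k+1}^{-1}-\kappa_k^{-1})\|\cdot-v_k\|^2$. Let $v_{k+1}$ be the output of Algorithm 1 with $(x,\phi,\kappa',\Delta)=(v_k,\psi_{k+1},\kappa_{k+1},\Delta_k)$.
3. Put $\bar v=v_{k_*}$ and write $\psi_{k_*}=\psi+Q$. Draw $M=\lceil16e^{4b}/\rho^2\rceil$ particles from $p_{\bar v}$, and set $\hat\Lambda(v)=\log\frac1M\sum_{l=1}^M e^{\langle v-\bar v,a(\theta_l)\rangle}$.
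4. From $\bar v$, take $\lceil(n+\kappa)\log(2+10\kappa/\rho^2)\rceil$ coordinate steps. Each picks $i$ uniformly and adds to the $i$-th coordinate the minimizer over $s$ of $s\,\partial_i\hat\Lambda(v)+\frac{s^2}{2n}+\psi_{k_*}(v+s\mathbf 1_i)$, where $\mathbf 1_i$ is the $i$-th unit vector. Call the result $v'$.
5. Set $\hat v=\mathrm{prox}_{\psi_{k_*}}(v'-\nabla\hat\Lambda(v'))$ and $\mathbf e=v'-\hat v+\nabla\hat\Lambda(\hat v)-\nabla\hat\Lambda(v')$.
6. If $\|\hat v-\bar v\|\le b$ and $\|\mathbf e-\nabla Q(\hat v)\|\le\sqrt\varepsilon$, declare success and return $\hat g=-\lambda_2\sqrt n\,\hat v$.

---

Let $T^{(k)},m^{(k)}$ be the parameters of the $k$-th call to Algorithm 1, and put

$$
\bar R=20K+194\sum_{k<k_*}T^{(k)},\qquad\bar N=20K+194\sum_{k<k_*}T^{(k)}\lceil e^{2b}m^{(k)}\rceil .
$$

We abort if lines 1–2 would exceed $10\bar R$ stages or $10\bar N$ draws, or would request an inadmissible target. We run $\lceil\log_2(1/\delta)\rceil$ independent copies in shared stages and output the successful copy of lowest index.

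## 4 Convergence Analysis

**Theorem 1.** *Suppose Assumption 1 holds. Let $b\ge1$, $\epsilon_P>0$ and $0<\delta<1$. Suppose each draw is within total variation distance $c\,e^{-3b}\min\{\sqrt\varepsilon/J,(1+\kappa)^{-2}\}$ of its target. Then the event $\mathcal E$ that some copy succeeds satisfies*

$$
\mathbb P(\mathcal E)\ge1-\delta,\qquad\mathbb E\big[P(p[\hat g])-D(\hat g)\,\big|\,\mathcal E\big]\le\epsilon_P .
$$

*On every execution, the number of stages is at most*

$$
\begin{aligned}
&\text{(Option A, }0\text{-admissible targets)}&&C\big(1+(\kappa/b)^{1/2}\big),\\
&\text{(Option B, }\omega\text{-admissible targets)}&&C\big((n/(\omega^2b))^{1/4}+(\kappa/b)^{1/3}\log(\kappa/b)\big),
\end{aligned}
$$

*and the total number of particles is at most $N=Ce^{4b}J^3\varepsilon^{-1}\log(2/\delta)$. Outside the sampler, the method evaluates $h$ at most once per particle and uses $O((n+\kappa)N\log(2+\kappa/\varepsilon))$ arithmetic and scalar proximal operations.*

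The proof is in Appendix B. The accuracy guarantee has the same form as in Theorem 1 of Oko et al. For $b=1$, $\kappa\ge2$ and $\gamma\epsilon_P\le\kappa^{-2}$, the particle count is $O(\log(2/\delta)/(\gamma\epsilon_P))$.

To state the lower bound, define

$$
\mathcal K_\omega(b)=\min\big\{(\kappa/b)^{1/2},\ \max\{(n/(\omega^2b))^{1/4},(\kappa/b)^{1/3}\}\big\}.
$$

**Theorem 2.** *Let $\ell_i(z)=z^2/(2\gamma)$, $n\ge\kappa$, $\omega\in[1,\infty]$, $R\ge1$ and $N\ge\max\{R,2\}$. Fix an $(R,N,\omega)$-algorithm with an exact sampler and output $\hat g$. For each statement below there is a smooth $h$ with bounded derivatives, satisfying (A2), for which the statement holds with probability at least $1/8$.*

*(a) If $R\le c\,\mathcal K_\omega(\log N)$, then $\sup D-D(\hat g)\ge1/(4000\gamma R)$.*

*(b) $\sup D-D(\hat g)\ge1/(600\gamma N)$.*

The proof is in Appendix C. Both statements also bound the duality gap from below. For this loss, $n\ge\kappa$ follows from the condition $n\lambda_2\ge2B_2$ of Oko et al.

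**Corollary 1.** *Let $n\ge\kappa\ge1$, $\omega\in[1,\infty]$, $\epsilon_P\le\lambda_2$, $N\ge C(\gamma\epsilon_P)^{-2}$ and $b=\log N$. Let $R^*$ be the least $R\ge1$ for which some $(R,N,\omega)$-algorithm reaches gap $\epsilon_P$ with probability at least $0.9$ on every instance satisfying Assumption 1. Then*

$$
c\,(1+\mathcal K_\omega(b))\le R^*\le C\big(1+\mathcal K_\omega(b)+(\kappa/b)^{1/3}\log(2+\kappa/b)\big).
$$

**Remark 1.** Oko et al. single out two regimes. Take $\omega=1$. For $\lambda_2=\Theta(n^{-1/2})$, the optimal number of stages is $\Theta(1+(\sqrt n/\log N)^{1/2})$. For $\lambda_2=\Theta(1/n)$ with $n\ge\kappa$, it is $(n/\log N)^{1/3}$ up to one logarithm. In the second regime, $R$ stages require $\exp(\Omega(n/R^3))$ particles, which confirms the conjecture qualitatively. Re-sampling at almost every update is nevertheless unnecessary.

**Sampling complexity.** Suppose also that the $h_i$ are smooth. Option (A) uses only targets with $\|g\|_\infty\le B_2$, so the Langevin sampler analysis of Oko et al. (Proposition 2) applies to them. For Option (B), $B_2$ is replaced by $B_2+\omega/\gamma$. This quantity enters their log-Sobolev constant exponentially, so we claim a reduction in total Langevin work only for Option (A).

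**Total complexity.** Let $K_*$ be the number of sampler iterations per draw. For $n\ge\kappa\ge1$, $\epsilon_P\le\lambda_2$ and $b=1$, Option (A) costs $\tilde O(nK_*/(\gamma\epsilon_P))$. No polynomial factor in $1/\lambda_2$ remains outside $K_*$.

## 5 Additional Related Works

Among later mean field methods, the discrete-time bound for entropic fictitious play of Nitanda et al. (2023) has an error floor proportional to the step size. Lavigne (2026) proves linear rates for a conditional gradient method that generalizes it. Accelerated stochastic approximation (Ghadimi & Lan, 2013), applied to the dual, gives order $\sqrt\kappa$ stages per halving of the error. All these iteration counts grow with the accuracy. Mean field Langevin methods (Nitanda et al., 2025) move interacting particles directly and are not organized in stages.

Our algorithm uses several known ideas. The exponent in $T$ is that of ball acceleration (Carmon et al., 2020). Reusing softmax samples inside a ball, including by rejection, comes from Carmon et al. (2021) and Asi et al. (2021). The estimator of Option (B) is ReSQue (Carmon et al., 2023), which is the closest work in technique. It builds on Bubeck et al. (2019), and its depth bound for general Lipschitz functions has a cube root of the dimension and polylogarithmic factors. Diakonikolas & Guzmán (2024) observed that smoothing can be nearly dimension-free for structured functions if queries may lie far outside the domain.

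Algorithm 1 adapts linear coupling (Allen-Zhu & Orecchia, 2017), and its treatment of short runs resembles the momentum damping of Carmon et al. (2022). In Algorithm 2, line 1 follows Lacoste-Julien et al. (2012), line 2 is recursive regularization (Allen-Zhu, 2018; Foster et al., 2019), and line 4 is analyzed as in Richtárik & Takáč (2014).

The lower bound follows the hidden-direction scheme of Nemirovski (1994), with a component that acts like the wall of Bubeck et al. (2019). Those results concern general convex functions. Here the hard function must be the log-partition function of bounded neurons, and the algorithm observes samples.

## 6 Conclusion

The number of re-sampling stages need not grow with the accuracy. Its optimal order has three regimes, including a plateau at $n^{1/4}$, and is attained with a nearly optimal number of particles.

We have not decided whether the logarithm on the cube-root term or the factor $J^3$ is necessary. The lower bounds assume $n\ge\kappa$, and their hard neurons may have a very large smoothness constant, so particular activations could be easier. The worst-case cost of a single draw remains exponential in $1/\lambda_2$.

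## References

- Allen-Zhu (2018). How to make the gradients small stochastically. NeurIPS.
- Allen-Zhu, Orecchia (2017). Linear coupling. ITCS.
- Asi, Carmon, Jambulapati, Jin, Sidford (2021). Stochastic bias-reduced gradient methods. NeurIPS.
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.
- Carmon et al. (2020). Acceleration with a ball optimization oracle. NeurIPS.
- Carmon et al. (2021). Thinking inside the ball. COLT.
- Carmon et al. (2022). Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS.
- Carmon et al. (2023). ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457.
- Chizat, Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS.
- Diakonikolas, Guzmán (2024). Optimization on a finer scale. arXiv:2403.16317.
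- Foster et al. (2019). The complexity of making the gradient small in stochastic convex optimization. COLT.
- Ghadimi, Lan (2013). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM J. Optim.
- Lacoste-Julien, Schmidt, Bach (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- Lavigne (2026). Regularized mean-field optimization problems. arXiv:2612.24108.
- Mei, Montanari, Nguyen (2018). A mean field view of the landscape of two-layer neural networks. PNAS.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. J. Complexity.
- Nitanda, Suzuki (2017). Stochastic particle gradient descent for infinite ensembles. arXiv:1712.05438.
- Nitanda, Wu, Suzuki (2021). Particle dual averaging. NeurIPS.
- Nitanda et al. (2023). Primal and dual analysis of entropic fictitious play for finite-sum problems. arXiv:2303.02957.
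- Nitanda et al. (2025). Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784.
- Oko, Suzuki, Nitanda, Wu (2022). Particle stochastic dual coordinate ascent. ICLR.
- Richtárik, Takáč (2014). Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. Math. Program.

# Appendix

## A Properties of the dual (Proof of Lemma 1)

(a) The gradient and Hessian are the mean and covariance of $a$ under $p_v$. We have $\|a\|\le1$ and $a_i^2\le1/n$.

(b) Let $f_i=\mathbb E_{p_v}h_i\in[-1,1]$. Substituting $\log p[g]$ into $P$ gives

$$
\mathrm{Gap}(g)=\frac1n\sum_i[\ell_i(f_i)+\ell_i^*(g_i)-f_ig_i].
$$

The supremum in $\ell_i(f_i)=\sup_s(f_is-\ell_i^*(s))$ is attained at $\ell_i'(f_i)\in[\ell_i'(-1),\ell_i'(1)]$. Hence

$$
\frac{\mathrm{Gap}(g)}{\lambda_2}=\max_{u\in\mathcal V}\{\psi(v)-\psi(u)+\langle\nabla\Lambda(v),v-u\rangle\}\le\max_u\Big\{\langle\nabla\Lambda(v)+\zeta,v-u\rangle-\frac{\|v-u\|^2}{2\kappa}\Big\}.
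$$

The last maximum equals $\frac\kappa2\|\nabla\Lambda(v)+\zeta\|^2$.

(c) The lower bound is Jensen's inequality for $\Lambda$. Jensen's inequality for the logarithm gives

$$
\Lambda_\sigma(v)-\Lambda(v)\le\log\mathbb E_{p_v}\mathbb E_\xi e^{\sigma\langle\xi,a\rangle}\le\sigma^2/2 .\qquad\square
$$

## B Proof of Theorem 1

Until Section B.4, lines 1–2 of Algorithm 2 use exact draws and are never aborted. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### B.1 Convergence of Algorithm 1

**Lemma 2.** *In either option there is a convex, differentiable, $1$-Lipschitz $f$ with $\Lambda\le f\le\Lambda+\Delta/4$ such that, given the past, $\mathbb EG_t=\nabla f(w_{t-1})$ and $\mathbb E\|G_t\|^2\le e^b$. In conditional expectation a run uses at most two stages, each of at most $\lceil e^{2b}m\rceil$ draws.*

*Proof.* Estimates are requested only at points $w$ with $\|w-y\|\le r$. Given the anchor, unused particles are independent of everything inspected so far.

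In Option (A), take $f=\Lambda$. The acceptance probability lies in $[e^{-2b},1]$ and is proportional to $p_w/p_y$, so the accepted particle has law $p_w$. A run inspects at most $e^{2b}m$ particles in expectation. Its number of pools is at most one plus the number inspected divided by the pool size.

In Option (B), take $f=\Lambda_\sigma$ and use Lemma 1(c). The weight is the density ratio of $N(w,\sigma^2\mathrm{Id})$ to $N(y,\sigma^2\mathrm{Id})$ at $y+\sigma\xi$. Therefore $\mathbb EG=\nabla\Lambda_\sigma(w)$. The second moment of the weight is $e^{\|w-y\|^2/\sigma^2}\le e^b$. One pool suffices. $\square$

**Lemma 3.** *Let $f$ be convex, differentiable and $1$-Lipschitz, and let $\Phi=f+\phi$. If $w^+=\mathrm{prox}_{\eta\phi}(w-\eta G)$, then for all $u\in\mathcal V$,*

$$
\Phi(w^+)-\Phi(u)\le\frac{\|w-u\|^2}{2\eta}-\Big(\frac1{2\eta}+\frac1{2\kappa'}\Big)\|w^+-u\|^2+\Gamma,
$$

*where $\Gamma=\frac\eta2(1+\|G\|)^2+\langle\nabla f(w)-G,w-u\rangle$.*

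*Proof.* Put $s=\|w^+-w\|$. Strong convexity of the proximal objective gives

$$
\phi(w^+)-\phi(u)+\langle G,w^+-u\rangle\le\frac{\|w-u\|^2}{2\eta}-\Big(\frac1{2\eta}+\frac1{2\kappa'}\Big)\|w^+-u\|^2-\frac{s^2}{2\eta}.
$$

Also,

$$
f(w^+)-f(u)\le s+\langle\nabla f(w),w-u\rangle\le(1+\|G\|)s+\langle G,w^+-u\rangle+\langle\nabla f(w)-G,w-u\rangle .
$$

Add the two inequalities and maximize over $s$. $\square$

**Lemma 4.** *Let $F=\Lambda+\phi$, where $x$ and $\phi$ may be random. If $\mathbb E[F(x)-\min F]\le\Delta$, then $\mathbb E[F(\bar x)-\min F]\le\Delta/2$, and the expected number of runs is at most $97T$.*

*Proof.* Take $f$ from Lemma 2. Let $u$ minimize $\Phi=f+\phi$, and put $\tau=1/T$. Then $\mathbb E[\Phi(x)-\Phi(u)]\le2\Delta$.

In run $j$, set $u_j=(1-\tau)x_j+\tau u$ and $q_j=w_{m_j}-y_j$. Note that $y_j-u_j=\tau(z_j-u)$. Summing Lemma 3 with comparison point $u_j$ gives

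$$
\sum_{t=1}^{m_j}[\Phi(w_t)-\Phi(u_j)]\le-\frac\tau\eta\langle q_j,z_j-u\rangle-\frac{\|q_j\|^2}{2\eta}+\sum_t\Gamma_t .\tag{1}
$$

Since projection is nonexpansive,

$$
\frac{\tau^2}\eta\big(\|z_j-u\|^2-\|z_{j+1}-u\|^2\big)\ge-\frac\tau\eta\langle q_j,z_j-u\rangle-\frac{\|q_j\|^2}{4\eta}.
$$

By convexity, applied to $x_{j+1}$ and to $u_j$, the left side of (1) is at least

$$
m[\Phi(x_{j+1})-\Phi(x_j)]+\tau m_j[\Phi(x_j)-\Phi(u)].
$$

Combine these bounds, sum over $j$, and apply convexity to $\bar x$:

$$
\tau S[\Phi(\bar x)-\Phi(u)]+\frac1{4\eta}\sum_j\|q_j\|^2\le m[\Phi(x)-\Phi(u)]+\frac{\tau^2}\eta\|x-u\|^2+\sum\Gamma .\tag{2}
$$

We have $\tau^2/\eta=m/\kappa'$. By strong convexity, the first two terms on the right total at most $3m[\Phi(x)-\Phi(u)]$. The last sum has exactly $S$ terms. Each has conditional mean at most $2\eta e^b$, because $u_j$ is determined before the run starts. Its expectation is thus at most $96e^b\kappa'/T\le6m\Delta$. So the right side of (2) has expectation at most $12m\Delta$.

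As $\tau S=48m$, we get $\mathbb E[\Phi(\bar x)-\Phi(u)]\le\Delta/4$. Passing from $\Phi$ to $F$ costs at most $\Delta/4$.

A run that leaves its ball has $\|q_j\|>r$. By (2), the expected number of such runs is at most

$$
48\eta m\Delta/r^2=48\kappa'\Delta/(T^2r^2)\le48T .
$$

At most $48T$ runs have length $m$, and at most one further run is cut off by the step limit. $\square$

### B.2 Localization

Let $F_k=\Lambda+\psi_k$, which is $(1/\kappa_k)$-strongly convex. Let $v^\star$ minimize $F_{k_*}$. Call $k<k_*$ *active* if $\kappa_{k+1}<\kappa$.

**Lemma 5.** *For $k\le k_*$ we have $\mathbb E[F_k(v_k)-\min F_k]\le\Delta_k$. At most $J$ indices are active. Moreover, $\|\bar v-v^\star\|_{L^2}\le\sqrt2\,b/20$ and $\|\nabla Q(v^\star)\|_{L^2}\le9J\rho$.*

*Proof.* In line 1, let $u$ minimize $F_0$ and put $A_t=\mathbb E\|w_t-u\|^2$. Lemma 3 with $\|G\|\le1$ gives

$$
(t+1)\,\mathbb E[F_0(w_t)-F_0(u)]\le\frac{t(t+1)A_{t-1}-(t+1)(t+2)A_t}{4\kappa}+8\kappa .
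$$

Since $A_0\le4\kappa^2$, the sum over $t\le20K$ is at most $200\kappa K$. The weights sum to at least $200K^2$, which proves the first claim for $k=0$. Since $F_{k+1}\ge F_k$ with equality at $v_k$, the claim for $k$ gives $\mathbb E[F_{k+1}(v_k)-\min F_{k+1}]\le\Delta_k$. Lemma 4 completes the induction.

An active index has $\Delta_k<2\kappa\rho^2$ and $\Delta_k\ge\rho d_k>\rho/20$. The ratio of these endpoints is $40\kappa\rho\le2^J$, so at most $J$ indices are active.

By strong convexity, $v_k$ and $v_{k+1}$ are within $\sqrt2d_k$ and $d_k$, respectively, of the minimizer of $F_{k+1}$ in $L^2$. Likewise $\|\bar v-v^\star\|_{L^2}\le\sqrt2d_{k_*}$. Since $d_{k+1}\le d_k/\sqrt2$,

$$
\|v^\star-v_k\|_{L^2}\le\frac{1+\sqrt2}{1-1/\sqrt2}\,d_k\le9d_k\le9\Delta_k/\rho .
$$

Finally, $\nabla Q(v^\star)=\sum_k(\kappa_{k+1}^{-1}-\kappa_k^{-1})(v^\star-v_k)$, and only active indices contribute. For these, $\kappa_{k+1}^{-1}=2\rho^2/\Delta_k$ and $\kappa_k^{-1}\ge\rho^2/\Delta_k$. Each term therefore has $L^2$ norm at most $9\rho$. $\square$

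### B.3 Particle approximation in the last stage

Let $\Xi=\sup_{\|v-\bar v\|\le b}\|\nabla\hat\Lambda(v)-\nabla\Lambda(v)\|$.

**Lemma 6.** *If the draws in line 3 have total variation error $\epsilon_C\le\rho e^{-2b}/8$, then $\mathbb E[\Xi^2\mid\text{lines 1–2}]\le\rho^2$.*

*Proof.* Condition on lines 1–2. For $\|u\|\le b$, put $Z(u)=\mathbb E_{p_{\bar v}}e^{\langle u,a\rangle}$ and $A(u)=\mathbb E_{p_{\bar v}}[e^{\langle u,a\rangle}a]$. Let hats denote particle averages. Since $Z\ge e^{-b}$ and $\|\hat A/\hat Z\|\le1$,

$$
\|\hat A/\hat Z-A/Z\|\le e^b\big(\|\hat A-A\|+|\hat Z-Z|\big).
$$

Let $Y_j$ be the Frobenius distance between the particle average of $a^{\otimes j}$ and $\mathbb E_{p_{\bar v}}a^{\otimes j}$. These tensors have norm at most one, so $\|Y_j\|_{L^2}\le M^{-1/2}+2\epsilon_C$. Expanding the exponential gives

$$
\Xi\le e^b\sum_{j\ge0}\frac{b^j}{j!}(Y_{j+1}+Y_j).
$$

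Thus $\|\Xi\|_{L^2}\le2e^{2b}(M^{-1/2}+2\epsilon_C)\le\rho$. $\square$

**Lemma 7.** *Let $\hat F=\hat\Lambda+\psi_{k_*}$. Then $\mathbf e\in\partial\hat F(\hat v)$ and $\|\mathbf e\|_{L^2}\le\rho$.*

*Proof.* The bounds of Lemma 1(a) also hold for $\hat\Lambda$. By separability, a coordinate step from $v$ to $v^+$ satisfies

$$
n\big(\mathbb E_i\hat F(v^+)-\hat F(v)\big)\le\min_w\Big\{\langle\nabla\hat\Lambda(v),w-v\rangle+\frac{\|w-v\|^2}{2n}+\psi_{k_*}(w)-\psi_{k_*}(v)\Big\}.
$$

Take $w=v+s(\hat u-v)$, where $\hat u$ minimizes $\hat F$ and $s=n/(n+\kappa)$. Since $s^2/n=s(1-s)/\kappa$, strong convexity cancels the quadratic term. The right side is then at most $-s(\hat F(v)-\min\hat F)$. Each step thus multiplies the expected error by at most $1-1/(n+\kappa)$.

The function $\hat\Lambda-\Lambda$ is $2$-Lipschitz and $\mathcal V$ has diameter at most $2\kappa$. So the initial expected error is at most $\Delta_{k_*}+4\kappa\le5\kappa$, and $\mathbb E[\hat F(v')-\min\hat F]\le\rho^2/2$.

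The optimality condition of line 5 gives $\mathbf e\in\partial\hat F(\hat v)$. From $0\preceq\nabla^2\hat\Lambda\preceq\mathrm{Id}$ we get both $\|\mathbf e\|\le\|v'-\hat v\|$ and the descent inequality $\frac12\|v'-\hat v\|^2\le\hat F(v')-\hat F(\hat v)$. Together these prove the claim. $\square$

### B.4 Combining the estimates

**Success probability.** By Lemmas 5–7 and Markov's inequality for the squares, the three bounds

$$
\|\bar v-v^\star\|\le b/2,\qquad\|\mathbf e\|+\Xi\le10\rho,\qquad\|\nabla Q(v^\star)\|\le\sqrt\varepsilon/2
$$

fail with probability at most $0.02$, $0.04$ and $0.01$, respectively. Suppose they all hold.

We have $\nabla\hat\Lambda(v^\star)-\nabla\Lambda(v^\star)\in\partial\hat F(v^\star)$. Strong monotonicity and $\kappa_{k_*}\le d_{k_*}/\rho$ give

$$
\|\hat v-v^\star\|\le10\rho\,\kappa_{k_*}\le b/2 .
$$

As $\nabla Q$ is $(1/\kappa_{k_*})$-Lipschitz, $\|\mathbf e-\nabla Q(\hat v)\|\le20\rho+\sqrt\varepsilon/2\le\sqrt\varepsilon$. Both tests in line 6 pass.

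By Lemmas 2 and 4, $\bar R$ and $\bar N$ bound the expected stages and draws of lines 1–2. One of the two budgets is therefore exceeded with probability at most $0.2$. We show below that

$$
\bar N\le Ce^{3b}\min\{J/\rho^2,(1+\kappa)^2\}.\tag{3}
$$

In Option (B), $\sigma\sqrt n\le\omega\kappa/2$ and $\sigma^2\le\kappa/(2K)$. The Gaussian bound $\mathbb P(\|\xi\|>\sqrt n+s)\le e^{-s^2/2}$ shows that a target is inadmissible with probability at most $e^{-\kappa K/4}$. Here $10\bar N\le Ce^{5\kappa}$ and $K\ge C_0^{1/3}$. For large $C_0$, a union bound over the draws gives at most $0.05$.

Now allow inexact draws. For small $c$, the assumed accuracy meets the hypothesis of Lemma 6, and by (3) it is at most $1/(100\bar N)$. Coupling lines 1–2 with their exact version then fails with probability at most $0.1$.

These failure probabilities sum to less than $1/2$. Each copy succeeds with probability at least $1/2$, so $\mathbb P(\mathcal E)\ge1-\delta$.

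**Duality gap.** We can write $\mathbf e-\nabla Q(\hat v)=\nabla\hat\Lambda(\hat v)+\zeta$ with $\zeta\in\partial\psi(\hat v)$. On success, Lemma 1(b) gives $\mathrm{Gap}(\hat g)\le(\sqrt\varepsilon+\Xi)^2/(2\gamma)$. Lemma 6 holds for every outcome of lines 1–2, so $\mathbb E[\Xi^2\mid\text{success}]\le2\rho^2$. Hence

$$
\mathbb E[\mathrm{Gap}(\hat g)\mid\text{success}]\le\frac{(\sqrt\varepsilon+\sqrt2\rho)^2}{2\gamma}\le\epsilon_P .
$$

Given $\mathcal E$, the selected output has the law of one copy conditioned on success.

**Stages.** Since $d_k^2\le2^{-k}\kappa^2$, we have $k_*=O(\log(2+\kappa/b))$.

In Option (A), $\kappa_{k+1}\Delta_k/r^2\le2^{-k}K^3$. Thus $T^{(k)}\le1+2^{-k/3}K$ and $\bar R=O(K)$.

In Option (B),

$$
\frac{\kappa_{k+1}\Delta_k}{r^2}\le\max\Big\{\frac{2\kappa}b,\ \frac{4n\,2^{-k}}{\omega^2bK}\Big\}\le\max\Big\{\frac{2\kappa}b,\ 4\cdot2^{-k}K^3\Big\},
$$

so $\bar R=O(K+k_*(\kappa/b)^{1/3})$. In both options $T^{(k)}=O(K)$. Line 3 adds one stage.

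**Particles and arithmetic.** Let $\beta_k=\kappa_{k+1}/\Delta_k=\min\{2^kK,1/(2\rho^2)\}$, which is at least $K$. Then $T^{(k)}m^{(k)}=O(e^b\beta_k)$, so

$$
\bar N=O\Big(K+e^{3b}\sum_{k<k_*}\beta_k\Big).
$$

The inactive terms form a geometric sum of at most $\rho^{-2}$, and the active terms total at most $J\rho^{-2}$. Also, $\beta_k\le2^kK\le\kappa^2/d_k^2<400\kappa^2$ for $k<k_*$, so the sum is at most $800\kappa^2$. This proves (3).

Each copy draws at most $10\bar N+M=O(e^{4b}J^3/\varepsilon)$ particles. Lines 1–2 cost $O(n)$ per particle. A step of line 4 costs $O(M)$ when the particle weights are stored, and lines 3, 5 and 6 cost $O(nM)$. $\square$

## C Lower bounds (Proof of Theorem 2)

### C.1 Reduction to sign vectors

Put $t=-g/(n\lambda_2)$. Admissible targets satisfy $\|t\|\le2\omega\kappa/\sqrt n$. For a law $\pi$ on $\{\pm1\}^n$, define

$$
\pi_t(x)\propto\pi(x)e^{\langle t,x\rangle},\qquad F_\pi(t)=\log\mathbb E_\pi e^{\langle t,x\rangle}+\frac n{2\kappa}\|t\|^2 .
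$$

A *label algorithm* submits batches of vectors $t$ obeying this norm bound, and receives a draw from each $\pi_t$.

**Lemma 8.** *Fix an $(R,N,\omega)$-algorithm, a finite family of laws $\pi$ with full support, and $\iota>0$. There is a label algorithm with $R+1$ batches and at most $2N$ queries, and for each $\pi$ a random $h$ as in Theorem 2, such that:*

*(i) up to an additive constant, $-D/\lambda_2$ and $F_\pi$ differ by at most $\iota$ everywhere;*

*(ii) the outputs of the two algorithms are within total variation distance $\iota$.*

*Proof.* Cut $\mathbb R^{\tilde d}$ along its first coordinate into $H$ slabs of equal mass under the Gaussian $p[0]$. Choose $H$ labels in which each $x$ has frequency within $1/H$ of $\pi(x)$, and assign them to the slabs in uniformly random order. Let $h^0(\theta)$ be the label of the slab containing $\theta$.

Fix a smooth, compactly supported function $\chi$ of the first coordinate, with values in $[0,1]$. Choose it to vanish near slab boundaries and to equal one outside a set of mass $1/H$. Set $h=\chi h^0$. Below, $o(1)$ refers to $H\to\infty$ and is uniform in $t$, $\pi$ and the history.

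We have $\mathbb E_\pi e^{\langle t,x\rangle}\ge(\min_x\pi(x))\,e^{\|t\|_1}$, while $e^{\langle t,y\rangle}\le e^{\|t\|_1}$ for $y\in[-1,1]^n$. It follows that:

- the partition functions of $h$ and $h^0$ relative to $p[0]$, and that of $\pi$, agree up to factors $1+o(1)$;
- the Gibbs measures of $h$ and $h^0$ are $o(1)$ apart in total variation;
- under the Gibbs measure of $h^0$, the label has law $o(1)$-close to $\pi_t$, and any $2N$ slabs have mass $o(1)$.

The first item gives (i).

For (ii), replace the sampler by that of $h^0$, and reveal the label of every slab the algorithm touches. Since $\chi$ is known, this answers all evaluations. The partition function of $h^0$ does not depend on the order of the labels. Given the history, the remaining labels are therefore uniformly ordered on the untouched slabs.

Up to $o(1)$ in total variation, a draw thus selects a uniform untouched slab, a point from $p[0]$ restricted to it, and an independent label from $\pi_t$. An evaluation in an untouched slab reveals a label from $\pi$. A label algorithm can simulate both, using an initial batch of $N$ queries at $t=0$ for the evaluations. It stops if the simulated algorithm would violate its constraints. Sum the errors over at most $2N$ operations and take $H$ large. $\square$

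It now suffices to prove each bound, with slack in the constants, for label algorithms and a random $\pi$. Averaging then gives a fixed hard instance.

### C.2 Number of stages

Put $k=2(R+1)\le4R$, $\ U=\kappa/(96k)$ and $B=\log(60Nk)\le10\log N$. For small $c$, the hypothesis $R\le c\,\mathcal K_\omega(\log N)$ implies

$$
\frac Uk\ge8B,\qquad\frac Uk\ge4\sqrt{2B}\,\min\Big\{4\sqrt U,\frac{2\omega\kappa}{\sqrt n}\Big\}.\tag{4}
$$

Indeed, the first inequality asks for $k^2B\lesssim\kappa$. The second asks for $k^3B\lesssim\kappa$ or $k^4B\lesssim n/\omega^2$.

Draw $s_1,\dots,s_k$ independently and uniformly from $\{\pm1\}^n$. Let $\nu_j$ be the product law with mean $s_j/2$, and let $\nu_0$ be uniform. Take

$$
\pi\propto\sum_{j=0}^ke^{Uj/k}\nu_j .
$$

We omit its normalizing constant from $F_\pi$.

**Lower components stay hidden.** Given $t$, define $\alpha\in\mathbb R^n$ by $\tanh\alpha_l=\frac12\tanh t_l$. Then $\|\alpha\|\le\|t\|$. Also $\log\cosh\alpha_l\ge\alpha_l^2/4$, because $(\log\cosh)''\ge3/4$ on the range of $\alpha_l$.

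After cancelling the common factor $\prod_l\cosh t_l$, the mixture weights of $\pi_t$ are proportional to $W_0=1$ and

$$
W_j=e^{Uj/k}\prod_l\big(1+\tfrac12s_{jl}\tanh t_l\big)=\exp\Big(\frac{Uj}k+\langle s_j,\alpha\rangle-\sum_l\log\cosh\alpha_l\Big).
$$

Suppose a query $t$ is independent of $s_1,\dots,s_j$. By Hoeffding's inequality, with probability at least $1-2ke^{-B}$ we have $|\langle s_i,\alpha\rangle|\le\sqrt{2B}\|\alpha\|$ for all $i\le j$. On this event, let $1\le i<j$.

- If $\|\alpha\|\ge4\sqrt U$, then $\sqrt{2B}\|\alpha\|\le4B+\|\alpha\|^2/8$ gives $\log W_i\le4B-U\le-B$.
- Otherwise $\|\alpha\|$ is at most the minimum in (4), and $\log(W_i/W_j)\le-U/k+2\sqrt{2B}\|\alpha\|\le-B$.

Components $1,\dots,j-1$ therefore have expected total mass at most $3ke^{-B}$ under $\pi_t$.

Consider a modified oracle. In batch $r$ it sets $j=k+1-r$ and samples from the tilted mixture restricted to components $0,j,j+1,\dots,k$. By induction, the queries in that batch are independent of $s_1,\dots,s_j$. The final output $\hat t$ is independent of $s_{k/2}$.

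Couple the true and modified executions until their first different answer. Summing the omitted mass along the modified execution shows that they differ with probability at most $6Nke^{-B}=0.1$.

**The output has a large value.** Jensen's inequality for $\nu_{k/2}$ gives

$$
F_\pi(\hat t)\ge U/2+\tfrac12\langle s_{k/2},\hat t\rangle .
$$

In the modified execution, this is at least $U/2$ with probability at least $1/2$, by symmetry.

**The minimum is small.** Let $Y_j=\frac1n\sum_{i\ne j}\langle s_i,s_j\rangle$, which has mean zero and variance $(k-1)/n$. By Chebyshev's inequality, all $|Y_j|\le1/2$ except with probability $4k^2/n$. This is below $0.01$ by (4) and $n\ge\kappa$.

On that event, $t^\circ=-\frac{4U}n\sum_js_j$ satisfies $\langle s_j,t^\circ\rangle\le-2U$ and $\|t^\circ\|^2\le24kU^2/n$. Hoeffding's lemma gives

$$
e^{Uj/k}\,\mathbb E_{\nu_j}e^{\langle t^\circ,x\rangle}\le e^{\|t^\circ\|^2/2}\qquad(0\le j\le k).
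$$

Using $n\ge\kappa$ again,

$$
\min F_\pi\le\log(k+1)+\frac n\kappa\|t^\circ\|^2\le B+\frac U4\le\frac{3U}8 .
$$

With probability at least $0.39$, the true execution thus has $F_\pi(\hat t)-\min F_\pi\ge U/8$. Since $\lambda_2U/8\ge1/(3072\gamma R)$, Lemma 8 proves (a).

### C.3 Number of particles

We use Assouad's method. Let $\vartheta=(32N)^{-1/2}$ and $\beta=\tanh\vartheta$, so that $\beta^2\ge1/(33N)$. Let $\pi$ be the product law with mean $\beta s$, where $s$ is uniform in $\{\pm1\}^n$.

Under $\pi_t$, the coordinates are independent with natural parameters $t_l+\vartheta s_l$. Since $(\log\cosh)''\le1$, flipping $s_l$ changes one answer by at most $2\vartheta^2$ in KL divergence. By the chain rule and Pinsker's inequality, it changes the whole transcript by at most $1/4$ in total variation.

Therefore $\mathbb P(s_l\hat t_l\ge0)\ge3/8$ for every $l$. With probability at least $1/6$, this event occurs for at least $n/4$ coordinates.

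Here $F_\pi(t)=\sum_lf_l(t_l)$, where

$$
f_l(y)=\log(\cosh y+\beta s_l\sinh y)+\frac n{2\kappa}y^2\le\beta s_ly+\frac n\kappa y^2 .
$$

Thus $\min f_l\le-\beta^2\kappa/(4n)$, whereas $f_l(y)\ge0$ if $s_ly\ge0$. With probability at least $1/6$, the error in $F_\pi$ is at least $\beta^2\kappa/16\ge\kappa/(528N)$. Multiplying by $\lambda_2$ and applying Lemma 8 proves (b). $\square$

## D Proof of Corollary 1

For the lower bound, we may take $c<1/4000$ in Theorem 2(a). If $R\le c\,\mathcal K_\omega(b)$, then $R\le c\kappa\le N$, and the gap exceeds $1/(\gamma\kappa)=\lambda_2\ge\epsilon_P$ with probability at least $1/8$. Together with $R^*\ge1$, this gives the claim.

For the upper bound, apply Theorem 1 with accuracy $\epsilon_P/20$, $\delta=1/20$ and parameter $b/20$. Use Option (B) when its conditions hold and Option (A) otherwise. Then $\varepsilon=\gamma\epsilon_P/20\le1/\kappa$, so $J^3=O(\varepsilon^{-1/2})$. The number of particles is $O(N^{1/5}\varepsilon^{-3/2})=O(N^{19/20})$, which is at most $N$ for large $C$. By Markov's inequality, the gap exceeds $\epsilon_P$ with probability at most $1/20+1/20$. The stage bound is that of Theorem 1. $\square$
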